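# Maximum Likelihood in a Directed Network Model with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Jiang, Fienberg and Leng studied consistency and asymptotic normality of the maximum likelihood estimator (MLE) in a directed network model with $n$ nodes, two degree parameters per node and a fixed number of covariates. We let the number of covariates grow. Our main results add $q+1>n$ Gaussian covariates, independent across pairs and of bounded total effect, to a fixed number of bounded, well-conditioned ones. For bounded degree parameters, the MLE exists below an explicit threshold for $q$, of order $n^2$, and fails to exist above it. Below the threshold, every linear combination of the estimators is asymptotically normal about an explicit centre. The degree estimators are uniformly consistent for $q=o(n^2)$ and keep their classical limit for $q=o(n^{3/2})$. Both ranges are sharp. If a common shift of the degree parameters sends the density to zero no faster than $n^{-1/3+\epsilon}$, asymptotic normality holds with $q$ any fixed multiple of the expected number of edges. The proofs rest on an exact finite-sample identity for the law of the MLE. For well-conditioned nonrandom covariates and bounded log odds, we prove uniform consistency of the fitted log odds with up to $n^{4/3-\epsilon}$ covariates, and show that the exponent is sharp.

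## 1 Introduction

A network records which members of a population interact. Two patterns recur in such data. Some nodes send or receive many more links than others, which is called degree heterogeneity. Links also depend on the characteristics of a pair, as in homophily. Separating the two requires parameters for the nodes together with covariates for the pairs, and the list of covariates can be long.

Let $a_{ij}\in\{0,1\}$ indicate an edge from $i$ to $j$, for $1\le i\ne j\le n$, and put $\mu(t)=e^t/(1+e^t)$. Given the covariates, the edges are independent with
$$P(a_{ij}=1)=\mu(\alpha_i+\beta_j+Z_{ij}^\top\gamma+W_{ij}^\top\psi),\qquad \beta_n=0. \tag{1}$$
This is the model of Yan et al. (2019), with the covariates written in two groups. The $Z_{ij}\in\mathbb R^p$ are nonrandom. The $W_{ij}\in\mathbb R^{q+1}$, when present, are independent copies of a centred Gaussian vector with any nonsingular covariance matrix.

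Write $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})$, and mark true values by a star. Yan et al. (2019) take a fixed number of covariates and $\|\theta^*\|_\infty\le\tau\log n$. Their theorems give consistency and a normal limit for $\hat\gamma$ when $\tau<1/24$, and a normal limit for $\hat\theta$ when $\tau<1/44$.

This paper asks how many covariates the same estimator can bear. For Gaussian covariates and bounded degree parameters, we prove asymptotic normality up to the order-$n^2$ threshold at which the MLE ceases to exist. We also find where its centre leaves the true value. A separate theorem treats nonrandom covariates of growing dimension and enlarges the above ranges of $\tau$.

The difficulty is that, with order $n^2$ covariates, the fitted log odds have errors of order one. A Taylor expansion at the truth is then of no use. We show that the MLE with a suitably *random* number of Gaussian covariates has exactly the law of the root of a much smaller system of equations. We analyse that system and then remove the randomization.

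### 1.1 Literature review

Yan, Leng and Zhu (2016) treated (1) without covariates. Graham (2017) studied the undirected model, and Fernández-Val and Weidner (2016) studied two-way panels. Later work includes conditional likelihood (Jochmans, 2018), the unrestricted MLE (Wang, 2021), the jackknife (Hughes, 2022) and penalized likelihood with reciprocity (Yan, Li and Zhang, 2026). These papers fix the number of covariates. Yan (2025) lets it diverge in a related paired comparison model. We know of no result for (1) in which it is comparable to the number of pairs.

Expansions of estimators in growing dimension are developed by Portnoy (1988), Mammen (1989) and Lin et al. (2024), among others. Our Lemma 3 and Theorem 4 belong to this tradition.

For logistic regression with Gaussian design and dimension proportional to the sample size, Candès and Sur (2020) found the existence threshold. Sur and Candès (2019) and Zhao, Sur and Candès (2022) found the inflation of the MLE and normal limits for coefficients of the order of their standard errors. Our threshold and centring equations extend theirs, and we use their rotation argument. Theorem 3 also covers $2n-1$ node parameters, nonrandom covariates and coefficients of order one. The sparse case is related to imbalanced logistic regression (Owen, 2007).

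The smaller system consists of the optimality conditions of the auxiliary problem in Gordon's comparison method (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). That method gives inequalities between optimal values, whereas we need an identity between laws of optimizers. Our identity is akin to the conic Steiner and Crofton formulas and their local versions (Amelunxen et al., 2014; Amelunxen and Bürgisser, 2015). Half of its proof is a Kac–Rice calculation of the kind used by Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025).

Section 2 defines the estimator and the conditions. Section 3 states the results and Section 4 discusses their limits. The proofs are in the appendix.

## 2 Maximum Likelihood Estimation

Index the $N=n(n-1)$ ordered pairs by $e=(i,j)$ and put $y_e=2a_e-1$. The letters $c,C,\epsilon$ denote positive constants that do not depend on $n$. The MLE minimizes
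$$\mathcal L(\eta)=\sum_e\log(1+e^{-y_e\eta_e})$$
over all arrays $\eta$ of log odds allowed by (1). Its fitted log odds are denoted by $\hat\eta$.

The MLE is equivariant under linear changes of the covariates. We may therefore take $W_e=(\zeta_e,G_e)$ standard Gaussian, with $G_e\in\mathbb R^q$, and $\psi=(\psi_0,\psi_1)$ with $\psi_1^*=0$. Here $\psi_0^*$ is the standard deviation of $W_e^\top\psi^*$. The matrix $G$ with rows $G_e^\top$ is then independent of $(a,\zeta)$. A linear combination of the original parameters remains one in these coordinates.

Let $\vartheta=(\theta,\gamma,\psi_0)\in\mathbb R^d$, omitting $\psi_0$ when $W$ is absent. Define the rows $x_e^\top$ of a matrix $X$ by
$$x_e^\top\vartheta=t_e+\psi_0\zeta_e,\qquad t_e=\alpha_i+\beta_j+Z_e^\top\gamma .$$
Let $\mathbf 1\in\mathbb R^d$ have ones in the $\alpha$ coordinates and zeros elsewhere. Put $\eta_e^*=x_e^\top\vartheta^*$ and
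$$w_e=E\mu'(\eta_e^*),\qquad M=\sum_e w_e,\qquad I=\sum_eE\,\mu'(\eta_e^*)x_ex_e^\top,\qquad \kappa=q/M .$$
With further independent standard normal variables $\xi_e$, define
$$q_*=\min_\vartheta\sum_eE\{-y_e(x_e^\top\vartheta+\xi_e)\}_+^2. \tag{2}$$

Let $\bar Z_e$ be the residual of $Z_e$ after least squares regression on sender and receiver indicators. We use three conditions.

**(Z)** $\max_e\|Z_e\|^2\le Cp$, and the eigenvalues of $N^{-1}\sum_e\bar Z_e\bar Z_e^\top$ are at least $c$.

**(P)** The dimension $p$ is fixed, $\|\gamma^*\|+\psi_0^*\le C$, and $|\alpha_i^*-\log\rho|+|\beta_i^*|\le C$ for all $i$, where $n^{-1/3+\epsilon}\le\rho\le1$.

**(Q)** $n\le q\le CM$, and either $q=o(n^2)$ or $q\le(1-\epsilon)q_*$.

The eigenvalue bound prevents the degree parameters from absorbing a covariate. Under (P), $w_e\asymp\rho$, and $M$ has the order of the expected number of edges. If $\rho=1$, we show that $q_*\asymp n^2$, so the bound $q\le CM$ costs nothing. If $\rho\to0$, (Q) allows $q$ to be any fixed multiple of $M$.

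## 3 Theoretical Properties

### 3.1 Characterization of the law of the MLE

For $\chi>0$ and $\phi=(\vartheta,s,\nu)$, define $r_e$ and $\eta_e$ by
$$r_e=a_e-\mu(\eta_e),\qquad \eta_e=x_e^\top\vartheta+s\xi_e+\lambda r_e,\qquad \lambda=\frac{s\chi}{\nu\sqrt M}. \tag{3}$$
The solution is unique and smooth for $\lambda>-4$. Set
$$F_\chi(\phi)=\Big(\sum_e x_er_e,\ \ \sum_e\xi_er_e+\chi\nu\sqrt M,\ \ \sum_er_e^2-M\nu^2\Big).$$
Call a root of $F_\chi$ *admissible* if $s,\nu>0$. This system has $d+2$ unknowns and does not involve $G$.

**Theorem 1.** *Fix $a$ and a matrix $X$ of rank $d<N$. For $j\ge1$, let $P_j$ be the law of $(\hat\vartheta,\|\hat\psi_1\|,\hat\eta)$ when $G$ has $j$ columns, restricted to the event that the MLE exists. Almost surely $F_\chi$ has at most one admissible root. Let $Q_\chi$ be the law of $(\vartheta,s,\eta)$ at this root, restricted to the event that it exists. Then*
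$$Q_\chi=\sum_{j\ge1}\pi_j(\chi)P_j,\qquad \pi_j(\chi)=\frac{\chi^{j-1}e^{-\chi^2/2}}{2^{(j+1)/2}\,\Gamma((j+1)/2)}. \tag{4}$$

The weights sum to the normal distribution function $\Phi(\chi)$. For large $\chi$ they are approximately normal with mean $\chi^2$ and variance $2\chi^2$. This suggests taking $\chi=\sqrt q$.

**Lemma 1.** *Under (Z), (P) and (Q), for large $n$ the function $EF_{\sqrt q}$ has a unique admissible root $\phi^\circ=(\vartheta^\circ,s^\circ,\nu^\circ)$. It satisfies $s^\circ\asymp\sqrt\kappa$, $\nu^\circ\asymp1$ and*
$$\|\phi^\circ-(\vartheta^*-\tfrac\kappa2\mathbf 1,\sqrt\kappa,1)\|_\infty\le Cq/N. \tag{5}$$

Evaluating at $\phi^\circ$ and $\chi=\sqrt q$, put $J=E\nabla F$, $D=\partial_\chi EF$ and $\delta=-J^{-1}F$. Define
$$B=-J^{-1}E\{(\nabla F-J)\delta+\tfrac12\nabla^2F[\delta,\delta]\},\qquad \Sigma=J^{-1}\{\operatorname{Var}F-\tfrac12DD^\top\}J^{-\top}.$$
Let $B_\vartheta$ and $\Sigma_\vartheta$ be the blocks belonging to $\vartheta$. The vector $B$ contains the incidental parameter bias. The subtracted term in $\Sigma$ removes the variance caused by randomizing $j$.

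### 3.2 Asymptotic results

We begin with existence and uniform convergence.

**Theorem 2.** *Assume (Z) and (P).*

*(a) Under (Q), the MLE exists and is unique with probability tending to one, $\|\hat\psi_1\|/s^\circ\to1$ in probability, and*
$$\|\hat\vartheta-\vartheta^\circ\|_\infty=O_p\big(\sqrt{\log n/(n\rho)}\big).$$

*(b) If $\rho=1$, then $q_*\asymp n^2$, and for $q\ge(1+\epsilon)q_*$ the probability that the MLE exists tends to zero.*

The main result is a normal limit for every linear combination of the estimators.

**Theorem 3.** *Assume (Z), (P) and (Q). For any nonrandom sequence $(u,u_1)\ne0$ in $\mathbb R^d\times\mathbb R^q$,*
$$\frac{u^\top(\hat\vartheta-\vartheta^\circ-B_\vartheta)+u_1^\top\hat\psi_1}{\{u^\top\Sigma_\vartheta u+(s^\circ)^2\|u_1\|^2/q\}^{1/2}}\ \xrightarrow{d}\ N(0,1).$$
*Moreover, $\|B\|_\infty\le C/(n\rho)$ and $cI^{-1}\preceq\Sigma_\vartheta\preceq CI^{-1}$ for large $n$.*

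We can now say when the classical conclusions survive.

**Corollary 1.** *Assume (Z), (P), (Q) and $q=o(n^2)$.*

*(a) $\|\hat\vartheta+\frac\kappa2\mathbf 1-\vartheta^*\|_\infty\to0$ in probability.*

*(b) $(s^\circ)^2/q\sim1/M$, and $u^\top\Sigma_\vartheta u\sim u^\top I^{-1}u$ whenever $u\neq0$ has a bounded number of nonzero entries.*

*(c) If $q=o(n^{3/2}\rho^{-1/2})$, any fixed number of $\theta$ coordinates of $\hat\vartheta+\frac\kappa2\mathbf 1-\vartheta^*$ are jointly asymptotically normal, with mean zero and covariance the corresponding block of $I^{-1}$.*

*For $\rho=1$, the term $\frac\kappa2\mathbf 1$ may be dropped in (a) and (c). The resulting statements can fail when $q\asymp n^2$ and $q\asymp n^{3/2}$, respectively.*

**Remark 1.** When $\rho\to0$, the condition $q=o(n^2)$ follows from $q\le CM$. The coordinates then keep their classical variances even with more covariates than edges, while every $\hat\alpha_i$ is shifted by about $-q/(2M)$.

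Finally we turn to nonrandom covariates of growing dimension. Condition (P) is not needed here.

**Theorem 4.** *Suppose that $W$ is absent and (Z) holds. Put $h=d/(N\min_ew_e)$.*

*(a) If $h^2d\le n^{-\epsilon}$, the MLE exists with probability tending to one, and*
$$\|\hat\vartheta-\vartheta^*\|_\infty+\|\hat\eta-\eta^*\|_\infty=O_p(\sqrt{h\log n}+h\sqrt d)=o_p(1).$$

*(b) If $h^3d^2\le n^{-\epsilon}$, then for any nonrandom sequence $u\ne0$,*
$$\frac{u^\top(\hat\vartheta-\vartheta^*-B_0)}{(u^\top I^{-1}u)^{1/2}}\xrightarrow{d}N(0,1),\qquad B_0=-\tfrac12I^{-1}\sum_e\mu''(\eta_e^*)(x_e^\top I^{-1}x_e)\,x_e .$$

*(c) For $n$ divisible by four, there is an example satisfying (Z), with $p=\lfloor n^{4/3}\rfloor$ and $\eta_e^*\equiv1$, in which $P(\text{the MLE exists and }\|\hat\eta-\eta^*\|_\infty\le c)\to0$.*

**Remark 2.** For bounded log odds, (a) allows $p\le n^{4/3-\epsilon}$ and (b) allows $p\le n^{6/5-\epsilon}$. In the setting of Yan et al. (2019), with (Z), we have $h\le Cn^{2\tau-1}$. Then (a) holds for $\tau<1/4$ and (b) for $\tau<1/6$. For $\tau<1/10$, $B_0$ is negligible in the $\theta$ coordinates, as shown in Section 5.5.

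**Remark 3.** The vector $B_0$ is the bias of Cox and Snell (1968). It replaces the term $B_*$ in Theorem 4 of the arXiv version of Yan et al. (2019). That expression cannot hold in general, because adding a constant to a covariate can change $B_*$ but leaves $\hat\gamma$ unchanged.

## 4 Discussion

Under (Z) and (P) with $\rho=1$, Theorems 2 and 3 describe the MLE for all $q\ge n$ outside an arbitrarily narrow relative window around $q_*$. Several restrictions remain. The many covariates in these theorems are Gaussian and independent across pairs. Covariates built from node attributes enter only through $Z$. For $\rho\to0$ we do not locate the existence threshold. The centre $\vartheta^\circ+B_\vartheta$ depends on unknown parameters, so confidence intervals for $q\asymp n^2$ require a further estimation step. Finally, we do not claim that the exponents $1/3$ in (P) and $6/5$ in Remark 2 are optimal.

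## 5 Appendix: Proofs for theorems

### 5.1 Proof of Theorem 1

*Reduction.* We have $\nabla\mathcal L=-r$ and $y_er_e>0$. If some $\vartheta\ne0$ has $y_ex_e^\top\vartheta\ge0$ for all $e$, then $X^\top r=0$ is impossible and both sides of (4) vanish. Otherwise
$$\Lambda(u)=\min_\vartheta\mathcal L(X\vartheta+u)$$
is attained for each $u$ in $\mathcal E=\operatorname{col}(X)^\perp$, a space of dimension $m=N-d$. The function $\Lambda$ is smooth, with gradient $-r\ne0$. With $V=\operatorname{diag}\mu'(\eta_e)$, its Hessian
$$H=V-VX(X^\top VX)^{-1}X^\top V$$
is positive definite on $\mathcal E$.

Write $s=\|\hat\psi_1\|$ in the likelihood problem. In both problems, $\eta$ is determined by its projection $u$ on $\mathcal E$, and $(u,s)$ depends only on the projection of $G$ or $\xi$ on $\mathcal E$. Given that projection, $X\vartheta$ equals $\eta-u$ minus $s$ times a standard Gaussian vector in $\operatorname{col}(X)$. It therefore suffices to compare the laws of $(u,s)$. We regard $\xi$ and the columns of $G$ as standard Gaussian vectors in $\mathcal E$, with density $\varphi_m$.

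Let $O$ be the set of $g\ne0$ such that $g^\top\nabla\Lambda(sg)=0$ for some $s>0$. Since $g^\top Hg>0$, this $s=s(g)$ is unique and smooth, and $O$ is open. Let $\mathsf n(g)$ be the unit vector in the direction $\nabla\Lambda(s(g)g)$, and let $\Pi$ project on $\mathsf n^\perp$. The derivative of $\mathsf n$ has range in $\mathsf n^\perp$. For $dg\perp\mathsf n$, implicit differentiation gives $ds=-s\,g^\top H\,dg/(g^\top Hg)$. Hence for such $dg$,
$$d\mathsf n=S\,dg,\qquad S=\frac{s}{\|r\|}\,\Pi\Big(H-\frac{Hgg^\top H}{g^\top Hg}\Big)\Pi\succeq0. \tag{6}$$
We compute the density of $g=u/s$ in each problem.

*The auxiliary system.* An admissible root has $\|r\|=\nu\sqrt M$, $g=\xi-\chi\mathsf n$ and $g\perp\mathsf n$. Outside the null event $\|\xi\|=\chi$, such roots thus correspond to the points $g\in O$ with $\xi=g+\chi\mathsf n(g)$.

For such a point, every $u'$ in the cone $\{s'(\xi+v):s'\ge0,\|v\|\le\chi\}$ satisfies $\mathsf n^\top u'\ge0=\mathsf n^\top u$. So $u$ is the unique minimizer of $\Lambda$ on this cone. It determines $\mathsf n$, $g$ and $s$, which proves uniqueness. By (6) and a change of variables, $g$ has density
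$$\varphi_m(g)\,e^{-\chi^2/2}\det(\mathrm{Id}+\chi S),\qquad g\in O. \tag{7}$$

*The MLE.* Let $j<m$. Almost surely $G$ has full column rank and $G^\top\nabla\Lambda(0)\ne0$. The MLE then exists exactly when some unit vector $v\in\mathbb R^j$ has $g=Gv\in O$ and $G^\top\mathsf n(g)=0$. This $v$ is unique.

Choose locally smooth orthonormal frames $E_1$ of $\mathsf n^\perp$ and $E_2$ of $v^\perp$. The matrices in question are
$$G=gv^\top+E_1YE_2^\top,\qquad Y\in\mathbb R^{(m-1)\times(j-1)}.$$
Write $dv=E_2\,dv'$. The three orthogonal components of $dG$ are
$$dG\,v=dg-E_1Y\,dv',\qquad E_2^\top dG^\top\mathsf n=-Y^\top E_1^\top d\mathsf n,$$
and $E_1^\top dG\,E_2$, which is $dY$ plus terms linear in $(dg,dv')$. The absolute Jacobian is therefore $\det(Y^\top E_1^\top SE_1Y)$.

For standard Gaussian $Y$, the Cauchy–Binet formula shows that this has mean $(j-1)!\,e_{j-1}(S)$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues. Also $\|G\|_F^2=\|g\|^2+\|Y\|_F^2$. Apply the area formula and integrate over $Y$ and $v$. The density of $g$ on $O$ is
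$$|\mathbb S^{j-1}|(2\pi)^{-(j-1)/2}(j-1)!\,\varphi_m(g)e_{j-1}(S)=2^{(j+1)/2}\Gamma\big(\tfrac{j+1}2\big)\varphi_m(g)e_{j-1}(S). \tag{8}$$
For $j\ge m$ the MLE almost surely does not exist, and (8) vanishes because $S$ annihilates $g$ and $\mathsf n$.

Since $\det(\mathrm{Id}+\chi S)=\sum_j\chi^{j-1}e_{j-1}(S)$, formulas (7) and (8) prove (4). ∎

The proof also gives
$$\pi_j(\chi)\frac{dP_j}{dQ_\chi}=\frac{e_{j-1}(\chi S)}{\det(\mathrm{Id}+\chi S)}=P(K=j-1\mid S), \tag{9}$$
where $K$ is a sum of independent Bernoulli variables whose odds are the eigenvalues of $\chi S$.

### 5.2 Two preliminary lemmas

**Lemma 2.** *Assume (Z), and let $h=d/(N\min_e w_e)$.*

*(a) If $\sum_ew_et_e^2\le1$, then $\|t\|_\infty+\|(\theta,\gamma)\|_\infty\le C\sqrt h$.*

*(b) Let $p$ be fixed and $\bar t=N^{-1}\sum_e|t_e|$. After shifting $(\alpha,\beta)$ so that $\sum_j\beta_j=0$,*
$$\|\gamma\|+n^{-1}\sum_i(|\alpha_i|+|\beta_i|)\le C\bar t.$$
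*Suppose also that, for some positive weights with ratios at most $L$, all weighted row and column means of $t$ are bounded in absolute value by $b$. Then $\|(\theta,\gamma)\|_\infty\le C(b+L\bar t)$.*

*Proof.* The additive least squares fit to an array $f$ is $f_{\cdot\cdot}+A_i+A_j'$, where dots denote means and
$$A_i-\frac{A'_i}{n-1}=f_{i\cdot}-f_{\cdot\cdot},\qquad A'_i-\frac{A_i}{n-1}=f_{\cdot i}-f_{\cdot\cdot}.$$
Hence $\|\bar Z_e\|^2\le Cp$. By symmetry, the additive model has leverages $(2n-1)/N$. Those of the model including $Z$ are thus at most $Cd/N$.

In (a) this gives $|t_e|\le C\sqrt h$. Also $\|\gamma\|^2\le C/(N\min w_e)$, so $|Z_e^\top\gamma|\le C\sqrt h$. The bound on $\theta$ follows from $\beta_n=0$.

For (b), use $\gamma=(\sum\bar Z_e\bar Z_e^\top)^{-1}\sum\bar Z_et_e$ and apply the display to $t_e-Z_e^\top\gamma$. The last claim follows because the weighted mean of row $i$ differs from $\alpha_i$ by at most $CL\bar t$, and likewise for columns. ∎

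Say that an event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. Write $T\prec b$ if $|T|\le n^\varepsilon b$ is overwhelming for every $\varepsilon>0$, uniformly in any indices. We use two known inequalities.

- For independent centred $k\times k$ matrices $A_e$ with $\|A_e\|\le L$, and with $\|\sum EA_eA_e^\top\|$ and $\|\sum EA_e^\top A_e\|$ at most $\sigma^2$, we have $P(\|\sum A_e\|\ge t)\le2k\exp\{-t^2/(2\sigma^2+2Lt/3)\}$ (Tropp, 2012).
- If $T$ is a function of independent variables and $T^{(e)}$ results from resampling the $e$th, then $\|T-ET\|_{L^l}\le C_l\|\{\sum_e(T-T^{(e)})^2\}^{1/2}\|_{L^l}$ for $l\ge2$ (Boucheron et al., 2005).

**Lemma 3.** *Let $F(\phi)=\sum_eU_e^\top f_e(U_e\phi)$ on $\mathbb R^k$, $k\ge n$, with independent random maps $f_e$. The nonrandom matrices $U_e$ have at most five rows. Assume that:*

- *$\sum_e w_eU_e^\top U_e=\mathrm{Id}$, $\|U_e\|^2\le Ch$ and $h^2k\le n^{-\epsilon}$;*
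- *$EF(0)=0$, and $J=E\nabla F(0)$ has $\|J^{-1}\|\le C$;*
- *$E\|f_e(0)\|^l\le C_lw_e$ for all $l\geq1$;*
- *on a fixed ball about zero, the derivatives of $f_e$ of orders one to three are bounded by $w_eY_e$, where $EY_e^l\le C_l$ for all $l$.*

*Put $\delta=-J^{-1}F(0)$, $R=(\nabla F(0)-J)\delta+\frac12\nabla^2F(0)[\delta,\delta]$ and $B=-J^{-1}ER$. For nonrandom $\|v\|\le C$, the equation $F(\phi)=v$ has a root $\tilde\phi$ on an overwhelming event. For nonrandom unit vectors $u$,*
$$u^\top(\tilde\phi-\delta-B-J^{-1}v)\prec h^{3/2}k,\qquad P(|u^\top\delta|>C\sqrt{\log n})=O(n^{-5}).$$
*The variance of $u^\top\delta$ is bounded, and $u^\top\delta$ is asymptotically normal if its variance is bounded below. Finally, $ER=\sum_eU_e^\top b_e$ with $\|b_e\|\le Cw_eh$.*

*Proof.* Taking traces gives $k\le CNh$, so $hk\ge c$ and $k\le N$ for large $n$. The variable $u^\top\delta$ is a sum of independent centred terms. Their variances sum to $O(1)$ and their third absolute moments to $O(\sqrt h)$. Lyapunov's theorem gives the normal limit.

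Put $|\phi|_*=\max_e\|U_e\phi\|\le C\sqrt h\|\phi\|$. Truncate $\|f_e(0)\|$ and $Y_e$ at $n^\varepsilon$ and apply Bernstein's inequality. This gives the tail bound, as well as
$$|\delta|_*\prec\sqrt h,\quad\|\delta\|\prec\sqrt k,\quad\|\nabla F(0)-J\|\prec\sqrt h,\quad\Big\|\sum_e\|f_e(0)\|^2U_e^\top U_e\Big\|\prec1 .$$
For small $|\phi|_*$ and $l=2,3$, the Cauchy–Schwarz inequality gives
$$\|\nabla^lF(\phi)[v_1,\dots,v_l]\|\le C\max_eY_e\,\|v_1\|\,|v_2|_*\cdots|v_l|_* .$$
Hence $\|R\|\prec\sqrt{hk}$ and $\|F(\delta)-R\|\prec h\sqrt k$.

On the ball $\|z\|\le n^\varepsilon\sqrt{hk}$, the map $z\mapsto z-J^{-1}\{F(\delta+z)-v\}$ has Lipschitz constant $\prec n^\varepsilon h\sqrt k$. Its value at zero has norm $\prec\sqrt{hk}$. For small $\varepsilon$ it is thus a contraction of the ball on an overwhelming event. Its fixed point satisfies $\|z-J^{-1}(v-R)\|\prec h^{3/2}k$.

It remains to show that $u^\top R$ concentrates. Resampling $f_e$ changes $\delta$ by a vector $\Delta_e$, with $|\Delta_e|_*\prec h$ and $\|\sum_e\Delta_e\Delta_e^\top\|\prec1$. With the derivatives of $F$ held fixed, $u^\top R$ changes by
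$$\ell^\top\Delta_e+\tfrac12u^\top\nabla^2F(0)[\Delta_e,\Delta_e],$$
where $\ell$ does not depend on $e$ and $\|\ell\|\prec\sqrt h$. The second term is $\prec h\|\Delta_e\|$. Changing the derivatives next adds a term $\prec w_e\|U_eu\|\sqrt h$. The squared changes therefore sum to $\prec h+h^2k\le Ch^2k$. All these variables have moments bounded by powers of $n$. The resampling inequality now yields $u^\top(R-ER)\prec h\sqrt k\le Ch^{3/2}k$.

For the last assertion, take
$$b_e=E\{(\nabla f_e-E\nabla f_e)U_e\delta\}+\tfrac12E\nabla^2f_e[U_e\delta,U_e\delta].$$
Only the $e$th summand of $\delta$ contributes to the first term. For the second, use $E\|U_e\delta\|^4\le Ch^2$. ∎

### 5.3 Proof of Lemma 1

In this subsection and the next, $U_e\phi=(t_e,\psi_0,s,\nu)$. Parameters carry the norm $(\sum_ew_e\|U_e\phi\|^2)^{1/2}$. Values of $F$ and linear functionals carry the dual norm. On $\vartheta$, the squared norm is comparable to $\vartheta^\top I\vartheta$. We have $h\asymp1/(n\rho)$ and $F_\chi=\sum_e U_e^\top f_e$, where
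$$f_e=\big(r_e,\ \zeta_er_e,\ \xi_er_e+w_e\nu\chi/\sqrt M,\ r_e^2-w_e\nu^2\big).$$

Call a region *bounded* if $\|\vartheta-\vartheta^*\|_\infty$, $|s|$, $|\log\nu|$ and $|\chi|/\sqrt M$ are bounded on it and $\lambda\ge-1$. Let $Y_e$ denote any variable of the form $C\exp(C|\zeta_e|+C|\xi_e|)$. Put
$$\omega=\frac{\chi}{\nu\sqrt M},\qquad g_e=\xi_e+\omega r_e,\qquad \tilde w_e=\frac{\mu'(\eta_e)}{1+\lambda\mu'(\eta_e)} .$$
Differentiating (3) at fixed $\chi$ gives
$$dr_e=-\tilde w_e\,(x_e^\top d\vartheta+g_e\,ds-\lambda r_e\,d\nu/\nu). \tag{10}$$
On a bounded region, $|r_e|\le a_e+\rho Y_e$ and $\mu'(\eta_e)\le\rho Y_e$. Since $|\mu^{(l)}|\le C_l\mu'$, the moment and derivative bounds of Lemma 3 hold there. They also hold with $\chi/\sqrt M$ as a further argument.

*Step 1: the Jacobian.* Consider a point of a bounded region with $s\ge0$, $\chi>0$ and $\lambda\sum_e Er_e^2\le(1+\lambda)M\nu^2$. We claim that $J=E\nabla F$ satisfies
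$$\|J^{-1}\|\le C,\qquad \Big\|J^{-1}\sum_eU_e^\top b_e\Big\|_\infty\le C\max_e\|b_e\|/w_e. \tag{11}$$
Add $\omega/2$ times the last row of $J$ to the preceding row, and then halve the last row. With $\bar x_e=(x_e,g_e)$, (10) shows that the result is
$$-\begin{pmatrix}A&-(\lambda/\nu)b\\ b^\top&D_0\end{pmatrix},\qquad A=\sum_eE\tilde w_e\bar x_e\bar x_e^\top,\quad b=\sum_eE\tilde w_er_e\bar x_e .$$
Here $D_0=M\nu-\nu^{-1}\sum_e E\lambda\tilde w_er_e^2\ge3M\nu/(4+\lambda)$, because $\lambda\tilde w_e\le\lambda/(4+\lambda)$.

On the box $|\zeta_e|\le1$, $|\xi_e|\le4(1+\omega)$, we have $\tilde w_e\ge cw_e$. Under the uniform law on this box, $1,\zeta_e,\xi_e$ are orthogonal, and $|g_e-\xi_e|\le\omega$ is less than half the norm of $\xi_e$. Hence $A$ is bounded below in our norm. The Schur complement $D_0+(\lambda/\nu)b^\top A^{-1}b$ is at least $cM$. This proves the first bound in (11).

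If $\|b_e\|\le w_e$, the solution of $J\phi=\sum_e U_e^\top b_e$ has norm $O(\sqrt M)$. So its $\bar t,\psi_0,s,\nu$ are bounded. The sender and receiver equations then bound the row and column means of $t$ with weights $E\tilde w_e\asymp\rho$. (The equation for receiver $n$ follows from the others.) Lemma 2(b) gives the second bound.

*Step 2: small $q/N$.* Take $\chi=\sqrt q$. At the trial point $(\vartheta^*-\frac\kappa2\mathbf 1,\sqrt\kappa,1)$ we have $\lambda=\kappa$. Put $\eta_e^0=\eta_e^*-\kappa/2+\sqrt\kappa\,\xi_e$. For smooth $f$, Gaussian integration by parts gives $\partial_\kappa E_\xi f(\eta_e^0)=\frac12E_\xi(f''-f')(\eta_e^0)$. Since $\mu''-\mu'=-2\mu\mu'$,
$$|E_\xi\mu(\eta_e^0)-\mu(\eta_e^*)|+|E_\xi\mu'(\eta_e^0)-\mu'(\eta_e^*)|\le\kappa\rho^2Y_e. \tag{12}$$
We also have $E\{\mu(\eta_e^0)-\mu(\eta_e^*)\}^2\le C\kappa\rho^2$ and $E\xi_e\mu(\eta_e^0)=\sqrt\kappa\,E\mu'(\eta_e^0)$. Finally, $|r_e-a_e+\mu(\eta_e^0)|\le\kappa\rho|r_e|Y_e$ and $E|r_e|Y_e\le C\rho$. Together these give
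$$\|Ef_e\|\le C\kappa\rho^2\le Cw_eq/N .$$

Suppose $q/N\le c_0$, a small constant. Then (11) holds at the trial point. With $J$ taken there, $\phi\mapsto\phi-J^{-1}EF(\phi)$ contracts a small sup-norm ball around that point. Its fixed point satisfies (5).

*Step 3: the threshold.* Suppose $\rho\ge c$. Conditioning on $(\zeta_e,\xi_e)$ shows that the $e$th term of (2) is at least $c(1+t_e^2+\psi_0^2)$. So $cN\le q_*\le N/2$, and a minimizer $\vartheta^\dagger$ has bounded $\bar t$ and $\psi_0$. Put
$$\varrho_e=y_e\{-y_e(x_e^\top\vartheta^\dagger+\xi_e)\}_+ .$$
Stationarity gives
$$\sum_eE\varrho_ex_e=0,\qquad-\sum_eE\varrho_e\xi_e=\sum_eE\varrho_e^2=q_* . \tag{13}$$
The derivative of $E\varrho_e$ in $t_e$ lies in $[-1,-c]$. Thus $E\varrho_e=-v_et_e^\dagger+O(1)$ with $v_e\in[c,1]$. By Lemma 2(b), $\|\vartheta^\dagger\|_\infty\le C$, so $E\varrho_e^4\le C$.

*Step 4: $q/N>c_0$.* Now (Q) gives $\rho\ge c$ and, for large $n$, $q\le(1-\epsilon)q_*$. Minimize $E\mathcal L(\eta)$ over the convex cone $\mathcal C$ of arrays
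$$\eta_e=x_e^\top\vartheta+s\xi_e+v_e,\qquad s\ge0,\quad\sum_eEv_e^2\le s^2q,$$
where $v_e$ is a function of $(a_e,\zeta_e,\xi_e)$.

Consider a point with $E\mathcal L\le N\log2$. We have $\mathcal L\ge\sum_e(-y_e\eta_e)_+$ and $E(-y_ex_e^\top\vartheta)_+\ge c(|t_e|+|\psi_0|)$. It follows that $\bar t+|\psi_0|\le C(1+s)$ and $\sum_e(E\eta_e^2)^{1/2}\le C(1+s)N$. Use (13) for a lower bound, and split at $|\varrho_e|=L$ for an upper bound:
$$csN\le s(q_*-\sqrt{qq_*})\le-\sum_eE\varrho_e\eta_e\le LN+CL^{-1}(1+s)N .$$
A large $L$ gives $s\le C$. A minimizer therefore exists, by convexity and weak compactness.

At the minimizer put $r=a-\mu(\eta)$ and $M\nu^2=\sum_e Er_e^2$. Since $\sum_e E|\eta_e|\le CN$, we have $\nu\asymp1$. If $s$ were zero, $r$ would be independent of $\xi$, and moving in the direction $\xi+\omega r$ would reduce the loss. So $s>0$. Optimality in $v$ gives $v=\lambda r$. Optimality in $\vartheta$, and under scaling of $(s,v)$, gives $EF=0$.

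Now $|\eta_e-t_e|\le C(1+|\zeta_e|+|\xi_e|)$. So for large $|t_e|$, $Er_e$ has the sign opposite to $t_e$ and size at least $c$. By Lemma 2(b), $\gamma$ and the mean absolute value of the centred $\beta_j$ are bounded. As $|r_e|\le1$, the equation $\sum_jEr_{ij}=0$ then bounds $\alpha_i$. The same argument bounds $\beta_j$. This proves (5), because $q/N>c_0$.

*Step 5: conclusion.* Integration by parts gives $E\xi_er_e=-sE\tilde w_e$. In both cases, therefore,
$$s^\circ\sum_eE\tilde w_e=M\nu^\circ\sqrt\kappa, \tag{14}$$
so $s^\circ$ is positive and of order $\sqrt\kappa$.

Any admissible root satisfies $\sum_e Er_e\eta'_e\le0=\sum_e Er_e\eta_e$ for all $\eta'\in\mathcal C$. Its $\eta$ is thus the unique minimizer of $E\mathcal L$ on $\mathcal C$. This determines $r$, $\nu$ and $g$. It then determines $\vartheta$ and $s$, since $1,\zeta_e,g_e$ are linearly independent. ∎

### 5.4 Proofs of Theorems 2 and 3 and Corollary 1

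Fix $z\in\mathbb R$ and let $\chi_z=\sqrt q+z/\sqrt2$. Let $\varphi$ be the standard normal density. Stirling's formula gives, locally uniformly in $x$,
$$\sqrt{2q}\,\pi_{j(x)}(\chi_z)\to\varphi(x-z),\qquad j(x)=\lfloor q+x\sqrt{2q}\rfloor. \tag{15}$$

Adjoin $\chi/\sqrt M$ as a fifth coordinate of $U_e\phi$, and $w_e(\chi/\sqrt M-\sqrt\kappa)$ as a fifth component of $f_e$. The enlarged Jacobian at $\phi^\circ$ is block triangular and has bounded inverse by (11). Setting $\chi=\chi_z$ corresponds to a right side of norm $|z|/\sqrt2$. By (P), $h^{3/2}d\le Cn^{-\epsilon}$. Lemma 3 therefore supplies a root $\tilde\phi$ of $F_{\chi_z}$ with
$$u^\top\big(\tilde\phi-\phi^\circ-\delta-B+zJ^{-1}D/\sqrt2\big)\prec n^{-\epsilon} \tag{16}$$
for unit $u$. Lemma 3 and (11) also give $\|B\|_\infty\le Ch$.

It follows that $|\tilde s-s^\circ|+|\tilde\nu-\nu^\circ|\prec h+M^{-1/2}\le Ch$. Since $q\ge n$, we have $s^\circ\ge c\sqrt h$. So on an overwhelming event $\tilde\phi$ is admissible, lies in a bounded region and has $\tilde s/s^\circ=1+o(1)$.

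**Proof of Theorem 2.** Integrate (4) over $(a,\zeta)$, whose law does not depend on $j$. By (15),
$$P_q\le C\sqrt q\,Q_{\sqrt q}. \tag{17}$$
Since $\sum_j\pi_j\le1$, the missing mass of $P_q$ is also at most $C\sqrt q$ times that of $Q_{\sqrt q}$. So the MLE exists with probability tending to one. It is unique by strict convexity.

By (16), Lemma 2(a) and the tail bound in Lemma 3, $\|\tilde\vartheta-\vartheta^\circ\|_\infty\le C\sqrt{h\log n}$ outside an event of probability $O(n^{-4})$. Inequality (17) transfers this bound, and the convergence of $\tilde s/s^\circ$, to the MLE. This proves (a).

For (b), Step 3 gave $q_*\asymp N$. An admissible root of $F_{\sqrt q}$ satisfies, in Euclidean norms,
$$\sqrt q\,\|r\|=-r^\top(X\vartheta^\dagger+\xi)\le\|r\|\,\|\varrho\|.$$
The variable $\|\varrho\|^2$ has mean $q_*$ and variance $O(N)$. So such a root exists with probability $O(1/q)$. Now apply (17), which does not depend on (Q). ∎

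**Proof of Theorem 3.** It suffices to argue along subsequences. Let $u$ be a unit functional of $\vartheta$, extended by zeros, and let $\sigma^2=\operatorname{Var}(u^\top\delta)$.

*Step 1: $\sigma$ is bounded below.* We have $\sigma^2=\operatorname{Var}(v^\top F)$, where $v=J^{-\top}u=(v_1,v_2,v_3)$ has norm of order one.

If $q/N\ge c$, then $\rho,s^\circ,\lambda\asymp1$. By compactness, it is enough to show that $(r,\zeta r,\xi r,r^2)$ has a nonsingular covariance matrix for each pair. Suppose that $(c_1+c_2\zeta+c_3\xi+c_4r)r$ is constant. For $a_e=1$ and $\xi\to\infty$, $r$ tends to zero exponentially, so the constant is zero. Since $r$ is nonzero, bounded and nonconstant, all the $c_i$ vanish.

Suppose instead that $q/N\asymp\kappa\rho\to0$. By (5), $r_e$ differs from $a_e-\mu(\eta_e^*)$ by at most $\sqrt\kappa\rho Y_e$. Replacing the former by the latter changes $\operatorname{Var}F$ by $o(1)$. After this replacement, the first block has variance $I$. The second has variance $M$ and is uncorrelated with the others. So $\sigma\to0$ would force $\sqrt Mv_2\to0$. By (10), the $\nu$ component of $J^\top v=u$ reads
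$$M\sqrt\kappa\,v_2-2M\nu^\circ v_3=o(\sqrt M).$$
Hence $\sqrt Mv_3\to0$, and then $v_1^\top Iv_1\to0$. This contradicts the order of $v$.

We may thus assume that $-u^\top J^{-1}D/(\sqrt2\sigma)$ converges to a finite limit $\varpi$. Put $T=u^\top(\vartheta-\vartheta^\circ-B_\vartheta)/\sigma$. By (16),
$$T\xrightarrow{d}N(\varpi z,1)\quad\text{under }Q_{\chi_z},\text{ for every }z. \tag{18}$$

*Step 2: smoothness in $j$.* Take $\chi=\sqrt q$ and view $\chi S$ as an operator on $\mathbb R^N$. By (6), its eigenvalues lie in $[0,\lambda/4]$, and it differs from $\lambda V$ by a matrix of rank at most $d+3$.

On an overwhelming event, $\lambda\asymp\kappa$, and at least $N/2$ pairs have $|\zeta_e|,|\xi_e|\le2$. These pairs have $\mu'(\eta_e)\ge c\rho$. By interlacing, at least $N/2-d-3$ eigenvalues of $\chi S$ exceed $c\kappa\rho$. So the variable $K$ in (9) has conditional variance at least $cq$. Its characteristic function is then bounded by $\exp\{-c q(1-\cos t)\}$. On this event, Fourier inversion gives, for all $j$,
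$$P(K=j\mid S)\le C/\sqrt q,\qquad |P(K=j+1\mid S)-P(K=j\mid S)|\le C/q. \tag{19}$$

*Step 3: removing the randomization.* Fix $t\in\mathbb R$ and put $f_n(x)=\int e^{itT}\,dP_{j(x)}$. By (9) and (19), the functions $\sqrt{2q}\,\pi_{j(x)}(\sqrt q)f_n(x)$ are uniformly Lipschitz, up to an additive $o(1)$. By (15) and the Arzelà–Ascoli theorem, every subsequence of $f_n$ has a further subsequence converging locally uniformly. The limit $f$ is continuous, with $|f|\le1$. From (4), (15) and (18),
$$\int f(x)\varphi(x-z)\,dx=\exp(it\varpi z-t^2/2)\qquad\text{for all }z .$$
Gaussian convolution is injective on bounded continuous functions. Therefore
$$f(x)=\exp\{it\varpi x-t^2(1-\varpi^2)/2\}.$$
Taking $x=0$ shows that $\varpi^2\le1$ and that $T\to N(0,1-\varpi^2)$ in law under $P_q$.

The first bound in (19) gives $P_q(\cdot)\le CQ_{\sqrt q}(\cdot)+o(1)$. With (18), this rules out a degenerate limit, so $\varpi^2<1$. Finally, $u^\top\Sigma u=\sigma^2\{1-\varpi^2+o(1)\}$. Since the sequence $u$ was arbitrary, this proves the bounds on $\Sigma_\vartheta$ and the theorem for $u_1=0$.

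*Step 4: the remaining coefficients.* By rotation invariance of $G$, the vector $\hat\psi_1/\|\hat\psi_1\|$ is uniform on the sphere and independent of $(\hat\vartheta,\|\hat\psi_1\|)$. A coordinate of such a vector, multiplied by $\sqrt q$, is asymptotically standard normal. The general case follows from $\|\hat\psi_1\|/s^\circ\to1$. ∎

**Proof of Corollary 1.** Part (a) follows from (5) and Theorem 2.

For (b), recall that $\kappa\rho\to0$. From (5), (12) and integration by parts,
$$E(\tilde w_e\mid\zeta_e)=\mu'(\eta_e^*)+o(\rho)Y_e,\qquad E(\tilde w_e\xi_e\mid\zeta_e)=\sqrt\kappa\,\mu'(\eta_e^*)+o(\rho)Y_e .$$
The first relation and (14) give $(s^\circ)^2\sim\kappa$.

The terms containing $\tilde w_er_e$ in (10), and in the derivative with respect to $\chi/\sqrt M$, contribute $O(\sqrt\kappa\rho^2)=o(\rho)$ per pair. So the first block of $D$ is $o(1)$. Up to $o(1)$ in operator norm, the first block row of $J$ is the map $\phi\mapsto-I(\vartheta+\sqrt\kappa\,s\mathbf 1)$.

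For a unit $u$, each $\alpha$ coordinate satisfies $u_i^2\le I_{ii}\,u^\top I^{-1}u\le Cn\rho$. If $u$ has boundedly many nonzero entries, then $u^\top\mathbf 1=o(\sqrt M)$. Hence $J^{-\top}u=-(I^{-1}u,0,0)+o(1)$. By Step 1 above, the first block of $\operatorname{Var}F$ is $I+o(1)$. This proves (b).

For (c), the relevant block of $I^{-1}$ dominates the inverse of the same block of $I$. Its eigenvalues are therefore at least $c/(n\rho)$. The centring error is $O(q/N+h)=o((n\rho)^{-1/2})$, so Theorem 3 applies. For $\rho=1$ we have $\kappa\asymp q/N$, so the shift is negligible too.

For sharpness, take $p=0$, $\psi^*=0$, $\beta^*=0$ and $\alpha_i^*\equiv1$, with $q/N$ small. By uniqueness and symmetry, $\beta^\circ=0$ and all the $\alpha_i^\circ$ are equal. Thus $Er_e=0$ for every $e$. Expanding this equation with (5) gives
$$\mu'(1)(\alpha_i^\circ-1)+\tfrac12\mu''(1)\kappa=O(\kappa^{3/2}).$$
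Hence $\alpha_i^\circ-1=(q/N)\sinh1+O((q/N)^{3/2})$. This is bounded away from zero when $q/N$ is a small constant. It has the order of the standard error when $q\asymp n^{3/2}$. ∎

### 5.5 Proof of Theorem 4

Apply Lemma 3 with $U_e=x_e^\top I^{-1/2}$ and $f_e(z)=a_e-\mu(\eta_e^*+z)$, using Lemma 2(a). Here $\nabla F(0)=J=-\mathrm{Id}$, $\operatorname{Var}\delta=\mathrm{Id}$ and $B=I^{1/2}B_0$. Moreover,
$$\|B\|^2\le\sum_ew_e(x_e^\top I^{-1}x_e)^2\le Chd.$$
Part (b) follows at once. Part (a) follows by a union bound, since each coordinate and each log odds is a functional of norm at most $C\sqrt h$.

For Remark 2, note that $XB_0$ is the weighted least squares projection of an array bounded by $Ch$. The weights have ratios at most $L=Cn^{2\tau}$. Lemma 2(b), with $\bar t\le C\sqrt Lh$, gives $\|B_0\|_\infty\le CL^{3/2}h\le Cn^{5\tau-1}$. The standard errors of the $\theta$ coordinates are at least $cn^{-1/2}$, so $\tau<1/10$ suffices.

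For (c), cut the adjacency matrix into $4\times4$ tiles. Form $p$ disjoint groups of $m\asymp n^{2/3}\asymp\sqrt p$ off-diagonal tiles each. Let $u=(1,1,-1,-1)^\top$ and $v=(1,-1,0,0)^\top$. Covariate 1 equals $uu^\top$ on the tiles of group 1 and $p^{-1/2}uu^\top$ on those of the other groups. For $k\ge2$, covariate $k$ equals $vv^\top$ on the tiles of group $k$. All other entries are zero.

These covariates are orthogonal to each other and to the node indicators. After multiplication by $\sqrt p$, which does not affect $\hat\eta$, they satisfy (Z). Take $\alpha_i^*=1$, $\beta^*=0$ and $\gamma^*=0$, and put $w=\mu'(1)$.

Let $\Delta=\hat\eta-\eta^*$, and let $\Delta^0$ be the projection of $(a-Ea)/w$ on $\operatorname{col}(X)$. Suppose $\|\Delta\|_\infty\le\varepsilon$. The score equations give $\|\Delta-\Delta^0\|\le C\varepsilon\|\Delta\|$.

Let $\sum^\pm$ denote summation over groups $2,\dots,p$ with the signs of $uu^\top$. The leverages due to the nodes and to covariate 1 are constant on each tile, so they cancel in this sum. Hence $E\sum^\pm(\Delta_e^0)^2=(p-1)/w$. This quadratic form and $\|\Delta^0\|^2$ both have variance $O(p)$. For small $\varepsilon$, outside an event of vanishing probability, we therefore have
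$$\|\Delta\|^2\le Cp,\qquad \sum\nolimits^\pm\Delta_e^2\ge p/(2w).$$

Averaging $\Delta$ against $uu^\top$ on a tile of group 1 gives $|\hat\gamma_1|\le\varepsilon$. The score equation for $\gamma_1$, expanded to second order, now reads
$$O_p(\sqrt m)=O(\varepsilon m)+p^{-1/2}\Big\{\tfrac12\mu''(1)\sum\nolimits^\pm\Delta_e^2+O(\varepsilon p)\Big\}.$$
For small fixed $\varepsilon$, the right side has absolute value at least $cm$. The probability of this tends to zero. ∎
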